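\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Gr\"unbaum's constant for centered convex sets\\ in Gauss space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Gr\"unbaum's inequality, each side of a hyperplane through the barycenter of a convex body in $\R^n$ carries at least the fraction $(n/(n+1))^n$ of its volume. For the Gaussian measure and the Gaussian barycenter, the best fraction valid for all convex sets is $1/e$, in every dimension. We show that the dimension reappears once the position of the barycenter is taken into account. If the Gaussian barycenter of a convex set is the origin, then the Gaussian inequality holds with Gr\"unbaum's original constant $(n/(n+1))^n$. This constant is optimal, and it fails for every other position of the barycenter.

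For convex sets with Gaussian barycenter $g$, we show that the optimal constant is Gr\"unbaum's constant in dimension $N=n+|g|^2$, up to an error of at most an absolute multiple of $N^{-2}$.
\end{abstract}

\noindent\emph{Keywords:} Gr\"unbaum's inequality, Gaussian barycenter, dimensional Brunn--Minkowski inequality, hot spots.

\tableofcontents

\section{Introduction}

Let $K\subset\R^n$ be a convex body, let $H$ be a hyperplane through its centroid, and let $H^-$ be either of the half-spaces bounded by $H$. Gr\"unbaum \cite{Gr} proved that
\begin{equation}\label{eq:classic}
\frac{\vol_n(K\cap H^-)}{\vol_n(K)}\geq\left(\frac{n}{n+1}\right)^n,
\end{equation}
with equality for cones with apex in $H^-$ and base parallel to $H$. The inequality has been extended to log-concave measures, with the limiting constant $1/e$, and to $s$-concave measures with $s>-1$; see \cite{CN,LV,MSZ,BOS,FLLMT}. Spherical and entropic analogues were obtained recently in \cite{MRTY} and \cite{FGR}.

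This work concerns the standard Gaussian measure $\gamma_n$ on $\R^n$. Convex sets are assumed to have non-empty interior, and may be unbounded. The Gaussian barycenter of such a set is
\[
g_{\gamma_n}(K)=\frac{1}{\gamma_n(K)}\int_K x\,d\gamma_n(x),
\]
and we call $K$ \emph{centered} if $g_{\gamma_n}(K)=0$. Fradelizi, Langharst, Liu, Mar\'in Sola and Tang \cite{FLLMT} deduced from Ehrhard's inequality that, whenever $H$ passes through $g_{\gamma_n}(K)$,
\begin{equation}\label{eq:EG}
\gamma_n(K\cap H^-)\geq\Phi\left(-\frac{\Phi'(\Phi^{-1}(t))}{t}\right),\qquad t=\gamma_n(K),
\end{equation}
where $\Phi$ is the standard normal distribution function. Equality holds for half-spaces. As $t\to0$ the right-hand side is asymptotic to $t/e$, so no fraction larger than $1/e$ is valid for all $K$, even on the line.

Thus \eqref{eq:EG} does not see the dimension. In particular it does not return \eqref{eq:classic} for small sets near the origin, where $\gamma_n$ is almost a multiple of volume. On the other hand, the half-spaces responsible for the constant $1/e$ escape to infinity. It is natural to ask whether the dimension is lost only because the barycenter is allowed to leave the origin. Our first result says that this is so.

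\begin{thm}\label{t:centered}
Let $K\subset\R^n$ be a convex set whose Gaussian barycenter is the origin, and let $H$ be a hyperplane through the origin. Then
\begin{equation}\label{eq:main}
\frac{\gamma_n(K\cap H^-)}{\gamma_n(K)}\geq\left(\frac{n}{n+1}\right)^n.
\end{equation}
The constant is optimal. For $n=1$ there is always equality, and for $n\geq2$ there is never equality.
\end{thm}

No assumption is made on the size of $K$. Every convex body has a centered translate at every scale, which gives the following reformulation in terms of the heat flow.

\begin{cor}\label{c:heat}
Let $K\subset\R^n$ be a convex body, let $t>0$, and let $x_t$ be a maximum point of $x\mapsto\int_Ke^{-|x-y|^2/2t}\,dy$. Then, for every hyperplane $H$ through $x_t$,
\[
\int_{K\cap H^-}e^{-|x_t-y|^2/2t}\,dy\geq\left(\frac{n}{n+1}\right)^n\int_{K}e^{-|x_t-y|^2/2t}\,dy.
\]
\end{cor}

The ``hot spot'' $x_t$ tends to the centroid of $K$ as $t\to\infty$ (see \cite{CK}). Hence \eqref{eq:classic} is the limit of an inequality that holds, with the same constant, at all times.

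We turn to sets that are not centered. For $\rho\geq0$ and real $N\geq1$, put
\[
C(n,\rho)=\sup\frac{\gamma_n(K)}{\gamma_n(K\cap H^-)},\qquad e_N=\left(1+\frac1N\right)^N,
\]
where the supremum runs over convex sets $K\subset\R^n$ with $|g_{\gamma_n}(K)|=\rho$ and half-spaces $H^-$ whose boundary contains $g_{\gamma_n}(K)$. Theorem~\ref{t:centered} states that $C(n,0)=e_n$. Moving the barycenter to distance $\rho$ costs about as much as adding $\rho^2$ dimensions.

\begin{thm}\label{t:general}
Let $n\geq1$, $\rho\geq0$ and $N=n+\rho^2$. Then
\[
e_N-\frac{5}{N^2}\leq C(n,\rho)\leq e_N+\frac{8}{N^2}.
\]
\end{thm}

Since $e_N=e-\frac{e}{2N}+O(N^{-2})$, the optimal fraction for convex sets with Gaussian barycenter $g$ is
\[
\frac1e\left(1+\frac{1}{2(n+|g|^2)}\right)+O\left(\frac1{(n+|g|^2)^2}\right),
\]
uniformly in $n$ and $g$. We do not compute $C(n,\rho)$ exactly for $\rho>0$. We do show that the hypothesis of Theorem~\ref{t:centered} admits no tolerance.

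\begin{prop}\label{p:necessary}
For every $n\geq1$ and $\rho>0$, one has $C(n,\rho)>e_n$.
\end{prop}

Let us compare these statements with what was known. The function $e^{-|x|^2/2R^2}$ is concave on the ball $RB_2^n$, so $\gamma_n$ is $\frac1{n+R^2}$-concave there. The $s$-concave form of \eqref{eq:classic} then gives the fraction $1/e_{n+R^2}$ for convex sets contained in $RB_2^n$. Theorems~\ref{t:centered} and~\ref{t:general} replace the largest norm of a point of $K$ by the norm of its barycenter. They complement \eqref{eq:EG}, which remains the better bound for sets of fixed measure in high dimension.

There is a parallel with the dimensional Brunn--Minkowski inequality for $\gamma_n$, proposed by Gardner and Zvavitch \cite{GZ}. It fails for general convex sets containing the origin \cite{NT}. Eskenazis and Moschidis \cite{EM} proved it for symmetric convex sets, and entropic forms are due to Aishwarya and Rotem \cite{AR} and Aishwarya and Li \cite{AL}. Han and Zhu extended it to pairs of convex sets with the same Gaussian barycenter; see the account in \cite[Section~1]{MNT}, and \cite{Am} for uncentered sets. These results do not make the usual proof of \eqref{eq:classic} work. That proof uses the concavity of $r\mapsto\vol_n(K\cap\{x_1\leq r\})^{1/n}$, and the Gaussian counterpart of this function need not be concave for centered $K$: for $K=\R^n$ it is $\Phi^{1/n}$.

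Our proof starts by passing to the worst hyperplane, whose section of $K$ has the same barycenter as $K$. Comparing all parallel sections with this one, we find that the marginal of $K$ lies above certain ``Gaussian chords'' issuing from the cut. For centered $K$, this gives the usual concavity near the cut, but permits excess mass in the tail. When $n\geq3$, we show that this excess is paid for by gains elsewhere. In the plane we need, in addition, the explicit form of the sections.

The paper is arranged as follows. Section~\ref{s:one} contains the one-dimensional inequalities, and Section~\ref{s:higher} shows that they apply to the marginals of convex sets. Theorem~\ref{t:centered} and Corollary~\ref{c:heat} are proved in Section~\ref{s:centered}. Theorem~\ref{t:general} and Proposition~\ref{p:necessary} are proved in Section~\ref{s:general}.

\section{One dimensional results}\label{s:one}

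By a \emph{profile} we mean an integrable log-concave function $f:\R\to[0,\infty)$ such that $\{f>0\}$ is an open interval, $f(0)=1$ and $\int_\R xf(x)\,dx=0$. We seek upper bounds on
\[
Q(f)=\frac{\int_0^\infty f}{\int_{-\infty}^0f}.
\]
All of them will come from the following linear criterion.

\begin{lem}\label{l:criterion}
Let $f$ be a profile and $q>0$. If, for some $r>0$,
\begin{equation}\label{eq:criterion}
\int_0^\infty(qr-z)f(-z)\,dz\geq\int_0^r(r-x)f(x)\,dx,
\end{equation}
then $Q(f)\leq q$. If \eqref{eq:criterion} is strict, then $Q(f)<q$.
\end{lem}

\begin{proof}
The right-hand side is at least $\int_0^\infty(r-x)f(x)\,dx$, and the first moments on the two sides cancel.
\end{proof}

The next definition is our substitute for the concavity of $f^{1/d}$.

\begin{defn}\label{d:type}
Let $d\geq0$ be an integer and $\rho\geq0$. A profile $f$ is of type $(d,\rho)$ if, for every $x\neq0$ with $f(x)>0$, there are $\ell>-1$, $s>0$ and $\sigma\in[-\rho s,\rho s]$, depending on $x$, such that
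\begin{equation}\label{eq:type}
f(\theta x)\geq(1+\ell\theta)^d\exp\left(\sigma\theta-\frac{s^2\theta^2}{2}\right),\qquad0\leq\theta\leq1,
\end{equation}
with equality at $\theta=1$.
\end{defn}

Neither the type nor $Q(f)$ changes when the variable of $f$ is dilated.

\subsection{Profiles of type $(d,0)$}

\begin{prop}\label{p:d0}
If $d\geq2$ and $f$ is a profile of type $(d,0)$, then $Q(f)<e_{d+1}-1$.
\end{prop}

\begin{proof}
Put $n=d+1$, $r=1/n$ and $\tau=(e_n-1)/n$. Then $\tau=37/81$ if $n=3$, and $\tau\leq3/8$ if $n\geq4$. In all cases $\tau<1/2$. The marginal of a cone gives equality in \eqref{eq:criterion}:
\begin{equation}\label{eq:cone}
\int_0^1(\tau-z)(1-z)^d\,dz=\int_0^r(r-x)(1+x)^d\,dx=\frac\tau n-\frac1{n(n+1)}=:J.
\end{equation}
For $z\geq0$ set $h(z)=f(-z)^{1/d}$. We dilate the variable so that
\[
\tau=\sup\{z\geq0:h(z)\geq1-\tau\}.
\]
Thus $h\geq1-\tau$ on $[0,\tau)$ and $h(\tau)\leq1-\tau$. Let $\alpha_0=f'(0+)/d$.

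\medskip\noindent\emph{Step 1: consequences of the type.}
Comparing derivatives at $\theta=0$ in \eqref{eq:type} gives $\ell\leq\alpha_0x$. This holds for both signs of $x$, because $f'(0-)\geq f'(0+)$. For $x>0$ with $f(x)>0$, we get
\begin{equation}\label{eq:right}
f(x)<(1+\alpha_0x)_+^d.
\end{equation}
For $z>0$ with $h(z)>0$, we get a number $\beta=\beta(z)\geq\alpha_0$ such that $h(z)<1-\beta z$ and
\begin{equation}\label{eq:left}
h(y)\geq(1-\beta y)\left(\frac{h(z)}{1-\beta z}\right)^{y^2/z^2},\qquad0\leq y\leq z.
\end{equation}
Writing $1-\beta z=e^ah(z)$ with $a>0$, and $y=\theta z$, this becomes
\begin{align*}
h(\theta z)&\geq(1-\theta)e^{-\theta^2a}+\theta h(z)e^{(1-\theta^2)a}\\
&\geq1-\theta+\theta h(z)+a\theta(1-\theta)\big((1+\theta)h(z)-\theta\big).
\end{align*}
The last term is non-negative if $h(z)\geq1/2$. Letting $z\uparrow\tau$, we conclude that
\begin{equation}\label{eq:near}
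h(y)\geq1-y,\qquad0\leq y<\tau.
\end{equation}
In particular $\alpha_0\leq1$. Set $\alpha_+=\max\{\alpha_0,0\}$. We have $(1+x)^d-(1+\alpha_+x)^d\geq d(1-\alpha_+)x$ for $x\geq0$, so \eqref{eq:right} and \eqref{eq:cone} give
\begin{equation}\label{eq:gain}
\int_0^r(r-x)f(x)\,dx<J-(1-\alpha_+)\frac{d}{6n^3}.
\end{equation}

\medskip\noindent\emph{Step 2: slicing the excess over the cone.}
For $\alpha\leq1$ define
\[
\psi_\alpha(z)=(1-\alpha z)_+\left(\frac{1-\tau}{1-\alpha\tau}\right)^{z^2/\tau^2}.
\]
Then $\psi_1(z)=(1-z)_+$ and, where $\alpha z<1$,
\begin{equation}\label{eq:deriv}
\partial_\alpha\log\psi_\alpha(z)=\frac{z(z-\tau)\big(1-\alpha(z+\tau)\big)}{\tau(1-\alpha\tau)(1-\alpha z)}.
\end{equation}
For $0<\alpha<1$ put $\omega_\alpha(z)=|z-\tau|\,\big|\partial_\alpha\big(\psi_\alpha(z)^d\big)\big|$ and
\[
Y_\alpha=\{y\in(0,\tau):h(y)>\psi_\alpha(y)\},\qquad
Z_\alpha=\{z\in(\tfrac1\alpha-\tau,\tfrac1\alpha):h(z)>\psi_\alpha(z)\}.
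\]
If $0<y<\tau$, then $\psi_\alpha(y)$ decreases in $\alpha$ by \eqref{eq:deriv}, and $h(y)\geq\psi_1(y)$ by \eqref{eq:near}. Hence
\begin{equation}\label{eq:Y}
(\tau-y)\big(h(y)^d-\psi_1(y)^d\big)\geq\int_0^1\chi_{Y_\alpha}(y)\,\omega_\alpha(y)\,d\alpha.
\end{equation}
Now let $z>\tau$ satisfy $h(z)>\psi_1(z)$. Then $\beta=\beta(z)<1$, and \eqref{eq:left} at $y=\tau$ gives $h(z)\leq\psi_\beta(z)$. By \eqref{eq:deriv}, $\psi_\alpha(z)$ increases in $\alpha$ up to $1/(z+\tau)$ and is non-increasing afterwards. It follows that $z+\tau>1$, and that $\psi_\alpha(z)$ passes through the value $h(z)$ as $\alpha$ goes from $1/(z+\tau)$ to $1$. Therefore
\begin{equation}\label{eq:Z}
(z-\tau)\big(h(z)^d-\psi_1(z)^d\big)\leq\int_0^1\chi_{Z_\alpha}(z)\,\omega_\alpha(z)\,d\alpha,
\end{equation}
and this is trivially true for the remaining $z>\tau$. The same monotonicity shows that $z\in Z_\alpha$ implies $h(z)>\psi_1(z)$ and $\beta(z)<\alpha$. So $Z_\alpha$ is empty for $\alpha\leq\alpha_0$. Integrating \eqref{eq:Y} and \eqref{eq:Z}, we obtain
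\begin{equation}\label{eq:loss}
\int_0^\infty(\tau-z)f(-z)\,dz\geq J-\int_{\alpha_+}^1\Lambda(\alpha)\,d\alpha,\qquad
\Lambda(\alpha)=\int_{Z_\alpha}\omega_\alpha-\int_{Y_\alpha}\omega_\alpha.
\end{equation}
By \eqref{eq:gain}, \eqref{eq:loss} and Lemma~\ref{l:criterion}, it suffices to prove that $\Lambda(\alpha)\leq d/(6n^3)$.

\medskip\noindent\emph{Step 3: a reflection.}
Let $z\in Z_\alpha$ and $y=1/\alpha-z\in(0,\tau)$. As a function of $\beta<1/z$, the right-hand side of \eqref{eq:left} has logarithmic derivative
\[
\frac{y(z-y)\big(\beta(y+z)-1\big)}{z(1-\beta y)(1-\beta z)},
\]
so it is smallest at $\beta=\alpha$. Consequently
\[
h(y)\geq(1-\alpha y)\left(\frac{h(z)}{1-\alpha z}\right)^{y^2/z^2}>\psi_\alpha(y),
\]
that is, $y\in Y_\alpha$. Put $E(t)=\big(\frac{1-\tau}{1-\alpha\tau}\big)^{dt^2/\tau^2}$, a decreasing function of $t\geq0$. From \eqref{eq:deriv} and $\alpha(y+z)=1$,
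\begin{align*}
\omega_\alpha(z)&=\frac{d\alpha^d}{\tau(1-\alpha\tau)}\,zy^{d-1}(z-\tau)^2(\tau-y)E(z),\\
\omega_\alpha(y)&=\frac{d\alpha^d}{\tau(1-\alpha\tau)}\,yz^{d-1}(z-\tau)(\tau-y)^2E(y).
\end{align*}
Since $d\geq2$, we have $yz^{d-1}E(y)\geq zy^{d-1}E(z)$. Also $\alpha^dz(z-\tau)\leq1-\alpha\tau$. Thus
\[
\omega_\alpha(z)-\omega_\alpha(y)\leq\frac d\tau\,y^{d-1}(\tau-y)\left(\frac1\alpha-2\tau\right)E\left(\frac1\alpha-\tau\right).
\]
We integrate the right-hand side over all $y\in(0,\tau)$ and use $\log\frac{1-\tau}{1-\alpha\tau}\leq-\frac{(1-\alpha)\tau}{1-\alpha\tau}$. With $v=1/\alpha-1>0$, this yields
\[
n\Lambda(\alpha)\leq\tau^d(v+1-2\tau)e^{-X},\qquad X=\frac d\tau\,v(v+1-\tau).
\]

\medskip\noindent\emph{Step 4: the last expression is at most $d/(6n^2)$.}
If $n\geq4$, then $X\geq5v$ and $v+1-2\tau\leq(1-2\tau)(1+4v)$. As $\tau^2(1-2\tau)\leq1/27$, the expression is at most
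\[
\tau^d(1-2\tau)\leq\frac{2^{3-n}}{27}\leq\frac{n-1}{6n^2}.
\]
If $n=3$, we need $v+1-2\tau\leq e^X/(27\tau^2)$. Here $1-2\tau<0.087$, $1/(27\tau^2)>0.177$, and $e^X\geq1+X+X^2/2\geq1+2.37v+7v^2$. It remains to note that $0.09-0.59v+1.2v^2>0$ for all $v$.
\end{proof}

\subsection{Profiles of type $(d,\rho)$}

For $D\geq1$, let
\[
\Psi(z)=\exp\left(-z-\frac{z^2}{2D}\right),\qquad A_\Psi=\int_0^\infty\Psi(z)\,dz.
\]
Then $\int_0^\infty z\Psi(z)\,dz=D(1-A_\Psi)$. The third and fourth convergents of Laplace's continued fraction for the Gaussian tail \cite[26.2.14]{AS} give
\begin{equation}\label{eq:mills}
\frac{D}{D+1}\leq\frac{D(D+5)}{D^2+6D+3}\leq A_\Psi\leq\frac{D+2}{D+3}.
\end{equation}
We also record the moments of $c(x)=(1+x/D)_+^D$. With $N=D+1$ and $r=D/N$,
\begin{equation}\label{eq:coneD}
\begin{gathered}
\int_{-D}^0c=r,\qquad\int_0^rc=r(e_N-1),\\
\int_{-D}^0|x|\,c(x)\,dx=\int_0^rx\,c(x)\,dx=\frac{D^2}{(D+1)(D+2)}=:M_c.
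\end{gathered}
\end{equation}

\begin{prop}\label{p:drho}
Let $f$ be a profile of type $(d,\rho)$, with $D=d+\rho^2\geq1$, and let $N=D+1$. Then $Q(f)\leq e_N-1+8/N^2$.
\end{prop}

\begin{proof}
We first claim that, for $z,w>0$,
\begin{equation}\label{eq:star}
f(-z)\geq\Psi(w)\quad\Longrightarrow\quad f(-\theta z)\geq\Psi(\theta w)\quad\text{for }0\leq\theta\leq1.
\end{equation}
Write the right-hand side of \eqref{eq:type}, for $x=-z$, as $e^{-L(\theta)}$. Then
\[
D+2L(\theta)=d\big(1-2\log(1+\ell\theta)\big)+(\rho^2-2\sigma\theta+s^2\theta^2).
\]
Suppose $\ell\leq0$. Both summands have convex square roots, because $\sqrt{1-2\log y}$ is convex on $(0,1]$ and $|\sigma|\leq\rho s$. So $\sqrt{D+2L}$ is convex. The function $\sqrt{D-2\log\Psi(\theta w)}$ is affine in $\theta$, and \eqref{eq:star} follows. Suppose $\ell>0$. Then $L(\theta)\leq a\theta+s^2\theta^2/2$, with equality at $\theta=1$, where $a=-\sigma-d\log(1+\ell)\leq\sqrt D\,s$. The hypothesis $a+s^2/2\leq w+w^2/2D$ therefore forces $a\leq w$. A convex combination of these two inequalities gives $a+\theta s^2/2\leq w+\theta w^2/2D$, which proves \eqref{eq:star}.

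Let $q=e_N-1+8/N^2$, $r=D/N$ and $\tau=qr$. Dilate the variable so that $\tau=\sup\{z\geq0:f(-z)\geq\Psi(\tau)\}$. By \eqref{eq:star}, $f(-z)\geq\Psi(z)$ for $0\leq z<\tau$. Moreover $f(-z)\leq\Psi(z)$ for $z>\tau$. Otherwise we could apply \eqref{eq:star} with some $w\in(\tau,z)$ and $\theta=\tau/w$, contradicting the choice of dilation. Hence $f'(0+)\leq f'(0-)\leq1$ and
\begin{equation}\label{eq:leftPsi}
\int_0^\infty(qr-z)f(-z)\,dz\geq qrA_\Psi-D(1-A_\Psi).
\end{equation}

Next, $f\leq c$ on $(0,\infty)$. Indeed, let $x>0$ and $f(x)>0$. Differentiating \eqref{eq:type} at $\theta=0$ gives $d\ell+\sigma\leq x$. If $\sigma>0$, then $\sigma-s^2/2\leq\sigma-\sigma^2/2\rho^2\leq\rho^2\log(1+\sigma/\rho^2)$, and the concavity of the logarithm gives $\log f(x)\leq D\log(1+(d\ell+\sigma)/D)$. If $\sigma\leq0$, we use that $k(t)=D\log(1+t_+/D)$ is non-decreasing and $1$-Lipschitz:
\[
\log f(x)\leq d\log(1+\ell)+\sigma\leq k(d\ell)+\sigma\leq k(d\ell+\sigma)\leq k(x).
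\]
So, by \eqref{eq:coneD}, the right-hand side of \eqref{eq:criterion} is at most $r^2(e_N-1)-M_c$. Since $A_\Psi\geq r$, inequality \eqref{eq:criterion} now follows from \eqref{eq:leftPsi} and the following consequence of \eqref{eq:mills}:
\[
\frac{D(1-A_\Psi)-M_c}{rA_\Psi}\leq\frac{8D+6}{D(D+2)(D+5)}\leq\frac{8}{(D+1)^2}.\qedhere
\]
\end{proof}

\subsection{An inequality for the planar case}

\begin{lem}\label{l:needle}
Let $\psi(z)=(1-\alpha z)_+e^{-bz^2}$, with $\alpha\geq0$ and $b>0$. There is $r>0$ such that $\alpha r\leq1/2$ and
\begin{equation}\label{eq:needle}
\int_0^\infty\left(\tfrac54r-z\right)\psi(z)\,dz>\int_0^r(r-x)\left(1+\alpha x-\min\{b,\tfrac{\alpha^2}2\}\,x^2\right)dx.
\end{equation}
If $\alpha=0$, one can take $r=(2b)^{-1/2}$.
\end{lem}

\begin{proof}
For $\alpha=0$ the assertion is $\frac54\sqrt{\pi/2}-1=0.566\ldots>\frac12$. Otherwise we may assume $\alpha=1$ by scaling. The left-hand side is $\frac54rA(b)-M(b)$, where, with $I(b)=\int_0^1e^{-bz^2}dz$,
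\[
A(b)=\int_0^1\psi=I(b)-\frac{1-e^{-b}}{2b},\qquad M(b)=\int_0^1z\psi(z)\,dz=\frac{1-I(b)}{2b}.
\]
The right-hand side is $P=\frac{r^2}2+\frac{r^3}6-\min\{b,\frac12\}\frac{r^4}{12}$.

If $b\leq\frac12$, take $r=\frac12$. Taylor's formula gives $A\geq\frac12-\frac b{12}+\frac{b^2}{60}-\frac{b^3}{336}$ and $M\leq\frac16-\frac b{20}+\frac{b^2}{84}$. Hence
\[
\frac58A-M\geq\frac7{48}-\frac b{480}-\frac{b^2}{672}-\frac{5b^3}{2688}>\frac7{48}-\frac b{192}=P.
\]

If $b\geq4$, take $r=(2b)^{-1/2}\leq8^{-1/2}$. Then $A\geq r\sqrt{\pi/2}-r^2$ and $I\geq r\sqrt{\pi/2}-r^2e^{-b}$. As $\sqrt{\pi/2}>\frac54$, we get
\[
\frac{\frac54rA-M}{r^2}\geq\frac54\sqrt{\frac\pi2}-1-\frac{e^{-4}}8>0.56>\frac12+\frac r6\geq\frac P{r^2}.
\]

It remains to treat $\frac12\leq b\leq4$. Fix $r$ and put $\tau=\frac54r$. The derivative of $\tau A-M$ in $b$ has the sign of
\[
\int_0^1z^2(z-\tau)(1-z)e^{-b(z^2-\tau^2)}\,dz,
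\]
which decreases in $b$. So the minimum of $\tau A-M$ over an interval is attained at an endpoint. We take $r=0.44$ on $[\frac12,2]$ and $r=0.38$ on $[2,4]$. From $I(\frac12)=0.855624\ldots$, $I(2)=0.598144\ldots$ and $I(4)=0.441040\ldots$, we obtain
\[
\begin{array}{c|c|c|c}
r&b&\frac54rA(b)-M(b)&P\\ \hline
0.44&1/2&0.10980\ldots&0.10943\ldots\\
0.44&2&0.10962\ldots&0.10943\ldots\\
0.38&2&0.08097\ldots&0.08047\ldots\\
0.38&4&0.08133\ldots&0.08047\ldots
\end{array}
\]
and the proof is complete.
\end{proof}

\section{Results in higher dimensions}\label{s:higher}

From now on, convex sets are taken to be open, which changes neither measures nor barycenters. The first lemma is the weighted form of a classical observation going back to Dupin; see \cite{PTW} for the case of volume.

\begin{lem}\label{l:dupin}
Let $n\geq2$, let $K\subset\R^n$ be convex and let $g\in K$. Suppose that $u\in\s^{n-1}$ minimizes $\gamma_n(\{x\in K:\langle x-g,u\rangle\leq0\})$. Then
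\[
\int_{K\cap(g+u^\perp)}(x-g)\,e^{-|x|^2/2}\,dx=0,
\]
the integral being taken with respect to $(n-1)$-dimensional Lebesgue measure.
\end{lem}

\begin{proof}
In polar coordinates about $g$, the minimized quantity is a constant multiple of the integral, over the hemisphere $\{\theta\in\s^{n-1}:\langle\theta,u\rangle\leq0\}$, of the continuous function
\[
\Omega(\theta)=\int_0^\infty\chi_K(g+t\theta)\,e^{-|g+t\theta|^2/2}\,t^{n-1}\,dt.
\]
When $u$ is rotated towards a unit vector $v\perp u$, the derivative of this integral is
\[
-\int_{\s^{n-1}\cap u^\perp}\langle\theta,v\rangle\,\Omega(\theta)\,d\theta=-\int_{K\cap(g+u^\perp)}\langle x-g,v\rangle\,e^{-|x|^2/2}\,dx.
\]
It vanishes for every $v$ at a minimizer.
\end{proof}

We also need a form of the Gaussian Brunn--Minkowski inequality that keeps track of barycenters. For $b_0=b_1$ it is the theorem of Han and Zhu quoted in the introduction. The proof is the entropic version \cite{AR,AL} of the argument of Eskenazis and Moschidis \cite{EM}, applied after recentering. We include it for completeness and claim no novelty for it.

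\begin{lem}\label{l:BM}
Let $L_0,L_1\subset\R^d$ be convex sets with Gaussian barycenters $b_0,b_1$. For $\theta\in[0,1]$ put $L_\theta=(1-\theta)L_0+\theta L_1$, $b_\theta=(1-\theta)b_0+\theta b_1$ and $V(\theta)=\gamma_d(L_\theta)e^{|b_\theta|^2/2}$. Then
\[
V(\theta)^{1/d}\geq(1-\theta)V(0)^{1/d}+\theta V(1)^{1/d}.
\]
\end{lem}

\begin{proof}
For $i=0,1$, let $T_i$ be the gradient of a convex function that pushes $\gamma_d$ forward to the normalized restriction of $\gamma_d$ to $L_i$ \cite{Br}. By Caffarelli's contraction theorem \cite{Ca}, $T_i$ is $1$-Lipschitz. By \cite{Mc},
\[
\gamma_d(L_i)\,e^{-|x|^2/2}=e^{-|T_i(x)|^2/2}\det\nabla T_i(x)\quad\text{almost everywhere.}
\]
Set $T_\theta=(1-\theta)T_0+\theta T_1$, $S_\theta=T_\theta-b_\theta$ and $M_\theta=\nabla T_\theta$. Then $S_\theta$ has mean zero, and $M_\theta$ is symmetric with $0<M_\theta\leq\mathrm{Id}$ almost everywhere. Writing $\E$ for integration against $\gamma_d$, define the convex function
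\[
\mathcal H(\theta)=\E\left[\frac{|S_\theta|^2-|x|^2}{2}-\log\det M_\theta\right].
\]
We have $e^{-\mathcal H(i)}=V(i)$ for $i=0,1$. The map $T_\theta$ takes values in the closure of $L_\theta$. Being monotone, it is injective on the set where $M_\theta>0$. The area formula and Jensen's inequality give
\[
\gamma_d(L_\theta)\geq\E\left[e^{(|x|^2-|T_\theta|^2)/2}\det M_\theta\right]\geq e^{-\mathcal H(\theta)-|b_\theta|^2/2}.
\]
By convexity, $\mathcal H(0+)\leq\mathcal H(0)$ and $\mathcal H(1-)\leq\mathcal H(1)$. It therefore suffices to show that $e^{-\mathcal H/d}$ is concave on $(0,1)$, that is, $d\,\mathcal H''\geq(\mathcal H')^2$.

Let $U=S_1-S_0$. Since $-M_\theta/(1-\theta)\leq\nabla U\leq M_\theta/\theta$, we may differentiate under the integral. For $\lambda\in\R$ we find
\[
\mathcal H''+2\lambda\mathcal H'+\lambda^2d=\E\left[|U|^2+2\lambda\langle S_\theta,U\rangle+\tr\Big(\big(M_\theta^{-1}\nabla(U-\lambda S_\theta)\big)^2\Big)\right].
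\]
As $M_\theta\leq\mathrm{Id}$, the trace is at least the squared Hilbert--Schmidt norm of the symmetric matrix $\nabla(U-\lambda S_\theta)$. By the Gaussian Poincar\'e inequality, its integral is at least $\E|U-\lambda S_\theta|^2$. Thus the displayed quantity is at least $\E[2|U|^2+\lambda^2|S_\theta|^2]\geq0$. Taking $\lambda=-\mathcal H'/d$ finishes the proof.
\end{proof}

Let $K\subset\R^n$ be convex, with $g=g_{\gamma_n}(K)\in K$, and let $d=n-1$. Among the half-spaces with $g$ on their boundary, choose one, $H^-$, that minimizes $\gamma_n(K\cap H^-)$. After an orthogonal transformation, $g=(g_1,g')\in\R\times\R^d$ and $H^-=(-\infty,g_1]\times\R^d$. Define
\begin{equation}\label{eq:marginal}
K_x=\{y\in\R^d:(g_1+x,y)\in K\},\qquad f_K(x)=e^{-g_1x-x^2/2}\,\frac{\gamma_d(K_x)}{\gamma_d(K_0)}.
\end{equation}
For $n=1$, the last quotient is read as $\chi_K(g+x)$. By Pr\'ekopa's theorem $f_K$ is a profile, and
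\begin{equation}\label{eq:ratio}
\frac{\gamma_n(K)}{\gamma_n(K\cap H^-)}=1+Q(f_K).
\end{equation}
By the choice of $H^-$, an upper bound on $Q(f_K)$ controls every cut through $g$.

\begin{prop}\label{p:marginal}
The profile $f_K$ is of type $(n-1,|g|)$. If $n\geq2$, the Gaussian barycenter of $K_0$ is $g'$.
\end{prop}

\begin{proof}
The case $n=1$ is immediate. Let $n\geq2$, and let $b(x)$ be the Gaussian barycenter of $K_x$. Lemma~\ref{l:dupin} says that $b(0)=g'$. Fix $x\neq0$ with $f_K(x)>0$ and set $v=(x,b(x)-g')\neq0$. As a function of $\theta$, the quantity $f_K(\theta x)\,e^{\theta\langle g,v\rangle+\theta^2|v|^2/2}$ is a constant multiple of
\[
\gamma_d(K_{\theta x})\,e^{|(1-\theta)b(0)+\theta b(x)|^2/2}.
\]
Since $K_{\theta x}\supset(1-\theta)K_0+\theta K_x$, Lemma~\ref{l:BM} shows that its $d$-th root lies above the affine function $1+\ell\theta$ with the same values at $0$ and $1$. This is \eqref{eq:type}, with $s=|v|$ and $\sigma=-\langle g,v\rangle$.
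\end{proof}

All our examples are thin cones.

\begin{lem}\label{l:cones}
Let $d=n-1$, $\rho\geq0$ and $s>0$, with $d+\rho>0$. There is a unique $r_s>0$ for which
\[
f_s(x)=(1+x)^de^{\rho sx-s^2x^2/2}\,\chi_{(-1,r_s)}(x)
\]
is a profile, and $C(n,\rho)\geq1+Q(f_s)$.
\end{lem}

\begin{proof}
Without the truncation at $r_s$, the function is larger at $x>0$ than at $-x$, so it has positive first moment. This gives $r_s$. Consider the cones
\[
\{(-\rho+sx,y)\in\R\times\R^d:-1<x<r,\ |y|<\varepsilon(1+x)\}.
\]
Their Gaussian barycenters lie on the first axis. As $\varepsilon\to0$, their marginal densities in the variable $x$, suitably normalized, converge uniformly to $(1+x)^de^{\rho sx-s^2x^2/2}$ on $(-1,r)$. Hence, for small $\varepsilon$, we can choose $r=r(\varepsilon)\to r_s$ so that the barycenter is $(-\rho,0)$. Now cut at $x=0$ and let $\varepsilon\to0$.
\end{proof}

\section{The proof of Theorem~\ref{t:centered}}\label{s:centered}

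\subsection{The inequality when $n\neq2$}

If $n=1$, an interval $(a,b)$ is centered exactly when $e^{-a^2/2}=e^{-b^2/2}$, that is, when it is symmetric. So \eqref{eq:main} is an equality. If $n\geq3$, Propositions~\ref{p:marginal} and~\ref{p:d0} give $1+Q(f_K)<e_n$. By \eqref{eq:ratio}, this is \eqref{eq:main} with strict inequality.

\subsection{The planar case: preparation}

For $w>0$ and $m\in\R$ put
\[
G(w)=\gamma_1([-w,w]),\quad\eta(w)=\frac{wG'(w)}{G(w)},\quad
\Delta(w,m)=\log\frac{G(w)}{\gamma_1([m-w,m+w])}.
\]
These extend continuously by $G(0)=0$, $\eta(0)=1$ and $\Delta(0,m)=m^2/2$. The function $G$ is concave.

\begin{lem}\label{l:intervals}
The following hold.
\begin{enumerate}
\item The function $\eta$ is decreasing, and $0\leq1-\eta(w)\leq w^2/3$.
\item The quotient $\Delta(w,m)/m^2$ is non-increasing in $w$, non-decreasing in $|m|$, and lies in $[\eta(w)/2,1/2]$.
\item If $p>0$, $0\leq t\leq1/2$ and $w=p(1+t/\eta(p))$, then
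\[
\frac{G(w)}{G(p)}\,e^{-\eta(w)X}\leq1+t-X\qquad\text{for }0\leq X\leq\frac{t^2}2.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $Y_w$ be a standard Gaussian variable conditioned to lie in $[-w,w]$. Item 1 follows from $1/\eta(w)=\int_0^1e^{w^2(1-y^2)/2}dy$ and $1-\eta(w)=\E Y_w^2$.

For item 2, the formula $\Delta(w,m)=m^2/2-\log\E\cosh(mY_w)$ gives the monotonicity in $w$ and the upper bound. For $m,w>0$,
\[
\frac{m}{\partial_m\Delta(w,m)}=\int_0^we^{(w^2-y^2)/2}\,\frac{m\cosh(my)}{\sinh(mw)}\,dy.
\]
This is the mean of a decreasing function under the law on $[0,w]$ with distribution function $\sinh(my)/\sinh(mw)$. That distribution function decreases in $m$, because $x\coth x$ is increasing. So $\partial_m\Delta/m$ is non-decreasing in $m$, with limit $\eta(w)$ at $0$. Integrating in $m$ proves the rest of item 2.

For item 3, write $\eta_0=\eta(p)$ and $\lambda=p^2/\eta_0$. From $G'(p+y)\leq G'(p)e^{-py}$ we get
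\[
\frac{G(w)}{G(p)}\leq1+\frac{1-e^{-\lambda t}}{\lambda}\leq1+\frac{t}{1+\lambda t/2}\leq1+t-\frac{\lambda}{1+\lambda/4}\cdot\frac{t^2}2.
\]
We claim that $\lambda/(1+\lambda/4)\geq1-\eta(w)$. This is clear for $\lambda\geq4/3$. For $\lambda\leq4/3$, item 1 gives $\eta_0\geq1/(1+\lambda/3)>1/4$, and then
\[
1-\eta(w)\leq\frac{w^2}3\leq\frac\lambda3\left(\eta_0+1+\frac1{4\eta_0}\right)\leq\frac{3\lambda}4\leq\frac\lambda{1+\lambda/4}.
\]
Thus $G(w)/G(p)\leq R:=1+t-(1-\eta(w))X$. Since $R\geq1+X$,
\[
Re^{-\eta(w)X}\leq\frac{R}{1+\eta(w)X}\leq R-\eta(w)X=1+t-X.\qedhere
\]
\end{proof}

\subsection{The planar case: conclusion}

Let $K\subset\R^2$ be centered. We use the notation \eqref{eq:marginal}, and write $f=f_K$ and $h(y)=f(-y)$. We must show that $Q(f)<5/4$.

By Proposition~\ref{p:marginal}, the interval $K_0$ is centered, so $K_0=(-p,p)$. If $p=\infty$, then $K$ is the product of a centered interval with $\R$, and $Q(f)=1$. Assume $p<\infty$, and let $Z=\sup\{z:h(z)>0\}$. For $0\leq z<Z$ write
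\[
K_{-z}=\big(m(z)-w(z),\,m(z)+w(z)\big).
\]
The function $w$ is concave with $w(0)=p$, and $m(z)/z$ is bounded near $0$. If $Z<\infty$, then $m$ and $w$ extend continuously to $Z$.

\medskip\noindent\emph{Step 1: wedges.}
Take a finite $z\in(0,Z]$ and $0\leq w\leq\min\{w(z),p\}$, and put $m=m(z)$. For $y\in\R$ let $W_y$ be the open interval with midpoint $my/z$ and half-length $w_y=p-(p-w)y/z$, which is empty if $w_y\leq0$. By the convexity of $K$,
\begin{equation}\label{eq:wedge}
K_{-y}\supset W_y\quad(0\leq y<z),\qquad K_x\subset W_{-x}\quad(x>0).
\end{equation}
If $w=p$, then $W_{-x}=-W_x$, and so
\begin{equation}\label{eq:reflect}
f(x)\leq h(x),\qquad0\leq x<z.
\end{equation}
If $Z=\infty$, the positive concave function $w(\cdot)$ is non-decreasing. Then \eqref{eq:reflect} holds for every $z$, and $Q(f)\leq1$. So we assume $Z<\infty$.

Call the pair $(z,w)$ \emph{admissible} if $w=w(z)$ or $z=Z$. In that case we also have $K_{-y}\subset W_y$ for $y>z$. To an admissible pair we attach
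\[
\alpha=\frac1z\left(1-\frac{G(w)}{G(p)}\right)\geq0,\quad b=\frac12+\frac{\Delta(w,m)}{z^2},\quad\psi(y)=(1-\alpha y)_+e^{-by^2}.
\]
We claim that
\begin{gather}
h\geq\psi\ \text{ on }[0,z),\qquad h\leq\psi\ \text{ on }(z,\infty),\label{eq:cross}\\
f(x)\leq1+\alpha x-\min\{b,\tfrac{\alpha^2}2\}\,x^2\qquad\text{if }x\geq0\text{ and }\alpha x\leq\tfrac12.\label{eq:rightplane}
\end{gather}
Indeed, whenever $w_y>0$,
\begin{equation}\label{eq:Wmass}
e^{-y^2/2}\,\frac{\gamma_1(W_y)}{G(p)}=\frac{G(w_y)}{G(p)}\exp\left(-\frac{y^2}2-\Delta\Big(w_y,\frac{my}z\Big)\right).
\end{equation}
For $0\leq y\leq z$, the concavity of $G$ gives $G(w_y)/G(p)\geq1-\alpha y$, and item 2 of Lemma~\ref{l:intervals} gives $\Delta(w_y,my/z)\leq\Delta(w,m)y^2/z^2$. Both inequalities are reversed for $y\geq z$. This proves \eqref{eq:cross}.

Now take $y=-x\leq0$. By item 2 again,
\[
\Delta\Big(w_{-x},\frac{mx}z\Big)\geq\eta(w_{-x})\frac{m^2x^2}{2z^2}\geq\eta(w_{-x})\,\Delta(w,m)\frac{x^2}{z^2}.
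\]
Hence \eqref{eq:wedge} and \eqref{eq:Wmass} give
\[
f(x)\leq\frac{G(w_{-x})}{G(p)}\,e^{-\eta(w_{-x})bx^2}.
\]
This bound increases with $w_{-x}$. The concavity of $G$ gives $\alpha z\geq\eta(p)(p-w)/p$, so that $w_{-x}\leq p(1+\alpha x/\eta(p))$. Item 3 of Lemma~\ref{l:intervals}, with $t=\alpha x$ and $X=\min\{b,\alpha^2/2\}x^2$, now yields \eqref{eq:rightplane}.

\medskip\noindent\emph{Step 2: matching the masses.}
In this step and the next, integrals without limits are over $(0,\infty)$. Suppose that some $\psi$ satisfying \eqref{eq:cross} and \eqref{eq:rightplane} has $\int\psi=\int h$. Then $\int yh(y)\,dy\leq\int y\psi(y)\,dy$ by \eqref{eq:cross}. Lemma~\ref{l:needle} and \eqref{eq:rightplane} then give \eqref{eq:criterion} with $q=5/4$ and strict inequality, and we are done.

Let $z_1=\max\{z\in[0,Z]:w(z)\geq p\}$. The admissible pairs contain a continuous path that ends at $(Z,0)$: follow $(z,w(z))$ from $z_1$ to $Z$, and then decrease $w$ to $0$. If $z_1=Z$, only the second part is used, starting from $w=p$. The quantity $\int\psi$ is continuous along this path. At its end $\alpha=1/Z$, so that $\psi\leq h$ and $\int\psi\leq\int h$.

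Suppose that $z_1=0$. The parameters $\alpha$ and $b\geq1/2$ stay bounded as $z\to0$. A limit point gives a function $\psi$ that satisfies \eqref{eq:rightplane}, and \eqref{eq:cross} with $z=0$. In particular $\int\psi\geq\int h$. So the masses match either for this limit or, by the intermediate value theorem, at some point of the path.

Suppose that $z_1>0$. The path starts at $(z_1,p)$. If $\int\psi\geq\int h$ for this pair, the masses again match at some point.

\medskip\noindent\emph{Step 3: the remaining case.}
We are left with the pair $(z,w)=(z_1,p)$, for which $\alpha=0$, \eqref{eq:reflect} holds, and $\int\psi<\int h$. Write $\psi(y)=e^{-y^2/2s^2}$. If $z\leq\frac54s$, then
\[
\int\left(\tfrac54s-y\right)(h-\psi)\,dy=\int(z-y)(h-\psi)\,dy+\left(\tfrac54s-z\right)\int(h-\psi)\geq0,
\]
and we conclude by Lemma~\ref{l:needle} with $r=s$. If $z>\frac54s$, take $r=\frac45z>s$. By \eqref{eq:reflect} and \eqref{eq:cross},
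\begin{align*}
\int(z-y)h(y)\,dy-\int_0^r(r-x)f(x)\,dx&\geq\frac z5\int_0^r\psi-\int_z^\infty(y-z)\psi(y)\,dy\\
&\geq\frac s4\int_0^s\psi-\int_{5s/4}^\infty\left(y-\tfrac54s\right)\psi(y)\,dy\\
&=s^2\,(0.213\ldots-0.126\ldots)>0.
\end{align*}
Lemma~\ref{l:criterion} gives $Q(f)<5/4$. This proves \eqref{eq:main}, with strict inequality, for $n=2$.

\subsection{Optimality and hot spots}

Let $n\geq2$, and apply Lemma~\ref{l:cones} with $\rho=0$. As $s\to0$, we have $r_s\to1/n$ and
\[
1+Q(f_s)\longrightarrow\frac{\int_{-1}^{1/n}(1+x)^{n-1}\,dx}{\int_{-1}^0(1+x)^{n-1}\,dx}=e_n.
\]
So the constant in \eqref{eq:main} is optimal, and Theorem~\ref{t:centered} is proved. \qed

\begin{proof}[Proof of Corollary~\ref{c:heat}]
The gradient vanishes at $x_t$, which says that $(K-x_t)/\sqrt t$ is centered. Apply Theorem~\ref{t:centered} to this set.
\end{proof}

\section{Arbitrary barycenters}\label{s:general}

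\begin{proof}[Proof of Theorem~\ref{t:general}]
Both $e_N$ and $C(n,\rho)$ lie in $[2,e]$, the upper bound on the latter being the log-concave Gr\"unbaum inequality \cite{LV}. So there is nothing to prove for $N\leq2$, and we assume $D=N-1\geq1$. The upper bound follows from \eqref{eq:ratio} and Propositions~\ref{p:marginal} and~\ref{p:drho}.

For $\rho=0$, the lower bound is contained in Theorem~\ref{t:centered}. For $\rho>0$, apply Lemma~\ref{l:cones} with $s=\rho$ and dilate the variable by $D$. We obtain the profile
\[
f(x)=\left(1+\frac xD\right)^{n-1}\exp\left(\rho^2\Big(\frac xD-\frac{x^2}{2D^2}\Big)\right),\qquad-D<x<R,
\]
for some $R>0$. We use the notation of \eqref{eq:mills} and \eqref{eq:coneD}. Taylor's formula for the logarithm gives
\[
c(-z)\leq f(-z)\leq\Psi(z)\quad(z\geq0),\qquad c(x)\,e^{-\rho^2x^3/3D^3}\leq f(x)\leq c(x)\quad(0\leq x<R).
\]
Hence
\[
\int_0^Rx\,c(x)\,dx\geq\int_0^Rxf(x)\,dx=\int_0^Dzf(-z)\,dz\geq M_c,
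\]
and so $R\geq r=D/N$. On $[0,r]$ we have $\rho^2x^3/3D^3\leq1/(3N^2)$. By \eqref{eq:mills} and \eqref{eq:coneD},
\[
Q(f)\geq\left(1-\frac1{3N^2}\right)\frac{r(e_N-1)}{A_\Psi}\geq(e_N-1)\left(1-\frac1{3N^2}\right)\left(1-\frac{2}{N(N+1)}\right).
\]
Since $\frac73(e-1)<5$, this gives $1+Q(f)\geq e_N-5/N^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:necessary}]
We use Lemma~\ref{l:cones} with $s\to0$. Put $r=1/n$ and $\tau=(e_n-1)/n$. Let $\xi(x)=x+\tau$ for $x<0$, and $\xi(x)=x-r$ for $x\geq0$. Since $f_s$ is a profile,
\[
\int_\R\xi f_s=r\,\big(e_n-1-Q(f_s)\big)\int_{-1}^0f_s.
\]
By the implicit function theorem, $r_s=r+O(s)$. Moreover $\xi(r)=0$, and $\int_{-1}^r\xi(x)(1+x)^{n-1}dx=0$ by \eqref{eq:cone}, which holds for every $n\geq1$. Therefore
\begin{align*}
\int_\R\xi f_s&=\rho s\int_{-1}^rx\,\xi(x)(1+x)^{n-1}\,dx+O(s^2)\\
&=\rho s\,\frac{e_n}{n^2}\left(\frac1{n+2}-\frac1{n+1}\right)+O(s^2).
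\end{align*}
This is negative for small $s$, and then $C(n,\rho)\geq1+Q(f_s)>e_n$.
\end{proof}

\end{document}
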